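# When Does Reflow Survive a Non-Optimal Path? A Spectral Criterion for Group Interpolation on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow straightens a Euclidean flow at rate $1/K$ because its conditional path minimises kinetic energy. On a Lie group the standard closed-form path, group interpolation, generally does not. For exact reflow with marginals near the identity, we determine on every finite-dimensional Lie group whether a straightening rate survives. If every eigenvalue of every $\mathrm{ad}_u$ is real or purely imaginary, the straightness defect averaged over $K$ rounds is $O(K^{-a})$, uniformly in the initial coupling, with $a>0$ depending on the group. If some eigenvalue is neither, there is no rate at all. Every neighbourhood of the identity then carries couplings, with absolutely continuous marginals, whose defect decays as slowly as one prescribes. These couplings are constructed for the purpose and are not independent. The first class contains $\mathrm{SE}(n)$, $\mathrm{SL}(2,\mathbb R)$ and all nilpotent groups. The second contains $\mathrm{Sim}(3)$, $\mathrm{SL}(3,\mathbb R)$ and the Lorentz group. On $\mathrm{SE}(3)$ we remove the restriction to a neighbourhood and obtain the rate $K^{-1/2}$ for all couplings whose translations have finite fourth moments.

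## 1 Introduction

Reflow retrains a flow matching model on pairs that the model itself generated. After $K$ exact rounds in Euclidean space, some iterate is straight up to $O(1/K)$ (Liu et al., 2023). The proof depends on optimality of the conditional path. Averaging velocities lowers the kinetic energy, and so does replacing each trajectory by the conditional path between its endpoints.

On a Lie group the convenient path is group interpolation, $g_0\exp(\tau u)$ (Sherry & Smets, 2025), which has been used for reflow on $\mathrm{SE}(3)$ (Wang et al., 2025). Anonymous (2027) computes its second-order departure from the geodesic of any left-invariant metric, and finds that a small change of path barely affects one trained policy. That work treats the departure and straightening as separate matters. It leaves open whether non-optimality can accumulate when the path is reused round after round.

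We show that it can, and we identify the groups on which it does. Call an eigenvalue of $\mathrm{ad}_u$ *spiral* if its real and imaginary parts are both non-zero. Near the identity, exact reflow along group interpolation has a uniform straightening rate if and only if the Lie algebra has no spiral eigenvalue (Table 1). *The spectrum decides, and the order of the departure does not.* The departure is of second order on both $\mathrm{SE}(3)$ and $\mathrm{Sim}(3)$, yet adding a scale to a rigid pose takes reflow from a polynomial rate to none.

| group | eigenvalues of $\mathrm{ad}_u$ | worst-case defect near the identity |
|---|---|---|
| compact or nilpotent | imaginary or zero | $O(K^{-a})$ |
| $\mathrm{SE}(3)$ | $0,\pm i\theta$ | $O(K^{-1/2})$ |
| $\mathrm{SL}(2,\mathbb R)\ltimes\mathbb R^2$ | real or imaginary | $O(K^{-a})$ |
| $\mathrm{Sim}(n)$, $n\ge2$ | include $s\pm i\theta$ | no rate |
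| $\mathrm{SL}(n,\mathbb R)$, $n\ge3$ | include $3s\pm i\theta$ | no rate |
| $\mathrm{SO}(3,1)$ | include $s\pm i\theta$ | no rate |

Table 1: The criterion on common groups. Rates are for the defect averaged over $K$ exact rounds.

The paper makes three contributions. **(i)** Without a spiral eigenvalue, we prove a polynomial rate near the identity (Theorem 1). **(ii)** With one, we construct couplings near the identity from which reflow is arbitrarily slow (Theorem 2). **(iii)** On $\mathrm{SE}(3)$, where no Riemannian metric has screw motions as geodesics (Žefran et al., 1999), we prove the rate $K^{-1/2}$ at all rotation angles under a fourth-moment condition (Theorem 5).

## 2 Preliminaries

**Group interpolation.** Let $G$ be a finite-dimensional real Lie group, and fix a Euclidean norm on its algebra $\mathfrak g$. A curve has body velocity $\xi=g^{-1}\dot g$, and it is an *exponential curve* if $\xi$ is constant. Except in Theorem 5, $\log$ is the local inverse of $\exp$, and neighbourhoods $U$ of the identity are small enough for it to be defined on $U^{-1}U$. We say that $\mathfrak g$ has a spiral eigenvalue if some $\mathrm{ad}_u$, $u\in\mathfrak g$, has one.

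**Exact reflow.** Given a coupling $\pi_k$ and $(X^k_0,X^k_1)\sim\pi_k$, put

$$u_k=\log\big((X_0^k)^{-1}X_1^k\big),\qquad X^k_\tau=X^k_0\exp(\tau u_k),\qquad v_k(\tau,g)=\mathbb E[u_k\mid X_\tau^k=g].\tag{1}$$

A *flow* is a random absolutely continuous curve $Z^k$ such that $Z^k_\tau$ has the law of $X^k_\tau$ for every $\tau$, and whose body velocity is $\xi_k(\tau)=v_k(\tau,Z^k_\tau)$ for almost every $\tau$. The next coupling $\pi_{k+1}$ is the law of $(Z^k_0,Z^k_1)$, and we realise $X^{k+1}$ with these endpoints. Any sequence obtained in this way is a *reflow sequence*.

This is the weak rectification of Chambolle & Hertrich (2026). It is the usual one whenever the flow equation has unique solutions. A flow always exists by the superposition principle: a weakly continuous solution of the continuity equation in $\mathbb R^n$ with square-integrable velocity consists of the marginals of a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1). One applies this in a chart or to matrix entries. Our upper and lower bounds both hold for every choice of flows.

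**The two defects.** The straightness defect and the minimal training loss of round $k$ are

$$S_k=\mathbb E\int_0^1|\xi_k(\tau)-u_{k+1}|^2d\tau,\qquad V_k=\mathbb E\int_0^1|u_k-v_k(\tau,X^k_\tau)|^2d\tau.\tag{2}$$

Changing the norm leaves $v_k$ unchanged and alters (2) by bounded factors.

## 3 Method

### 3.1 The criterion

**Theorem 1 (Polynomial straightening).** *If $\mathfrak g$ has no spiral eigenvalue, there are a neighbourhood $U$ of the identity and constants $C,a>0$ such that every reflow sequence with $\pi_0(U\times U)=1$ satisfies, for all $K\ge1$,*

$$\boxed{\frac1K\sum_{k<K}(S_k+V_k)\le CK^{-a}.}$$

**Theorem 2 (Arbitrarily slow straightening).** *If $\mathfrak g$ has a spiral eigenvalue, then for every neighbourhood $U$ of the identity there is $c>0$ with the following property. For every sequence $1\ge\eta_0\ge\eta_1\ge\dots\to0$ there is a coupling $\pi_0$ on $U\times U$, with absolutely continuous marginals, such that every reflow sequence from $\pi_0$ satisfies*

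$$\boxed{S_k\ge c\,\eta_k\quad\text{for all }k.}$$

Taking $\eta_k=1$ for $k<K$ gives the criterion.

**Corollary 3 (Spectral criterion).** *For small $U$, the supremum of $\min_{k<K}S_k$ over reflow sequences on $U\times U$ tends to zero if and only if $\mathfrak g$ has no spiral eigenvalue. When it tends to zero, it does so at least polynomially.*

The upper bounds rest on one identity. Round $k$ involves four *states*,

$$s=(\tau,X^k_\tau,u_k),\quad s'=(\tau,X^k_\tau,v_k(\tau,X^k_\tau)),\quad s''=(\tau,Z^k_\tau,\xi_k(\tau)),\quad s^+=(\tau,X^{k+1}_\tau,u_{k+1}).$$

A function of the state carries the decoration of the state at which it is evaluated. Write $\langle\cdot\rangle=\frac1K\sum_{k<K}\mathbb E\int_0^1\cdot\,d\tau$. The states $s'$ and $s''$ have the same law, and $s^+$ is the state $s$ of the next round. Hence, for any integrable $L$,

$$\langle L(s)-L(s')\rangle+\langle L(s'')-L(s^+)\rangle=\frac{\ell_0-\ell_K}{K},\qquad \ell_k=\mathbb E\int_0^1L(\tau,X^k_\tau,u_k)\,d\tau.\tag{3}$$

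The classical argument takes for $L$ a kinetic energy that the conditional path minimises, so that both terms are non-negative. Such an energy need not exist here. We use a finite sequence of Lagrangians instead. Each treats as constant the quantities that its predecessors have shown to be nearly constant. Appendix A.1 carries this out for Theorem 1. On $\mathrm{SE}(3)$ two Lagrangians suffice.

### 3.2 When reflow survives: rigid motions at every angle

**Lemma 4 (Orthogonal paths).** *Let $Z$ be a path of orthogonal matrices with body velocity $\xi\in L^2$. Suppose $Z_1=Z_0e^u$ with $u$ skew and $\|u\|_{\rm op}\le\pi/2$. Then, in the Frobenius norm,*
$$\int_0^1|\xi|^2-|u|^2\ge\tfrac13\int_0^1|\xi-u|^2.$$

*Proof.* Put $X_\tau=Z_0e^{\tau u}$ and $\Delta=Z-X$. Orthogonality gives $X^\top\Delta+\Delta^\top X=-\Delta^\top\Delta$, so $2\operatorname{tr}(\ddot X^\top\Delta)=|\Delta u|^2$. After an integration by parts the left side equals $\|\dot\Delta\|_2^2-\|\Delta u\|_2^2$. Poincaré's inequality gives $\|\Delta u\|_2\le\frac12\|\dot\Delta\|_2$. Finally $Z(\xi-u)=\dot\Delta-\Delta u$, so $\|\xi-u\|_2\le\frac32\|\dot\Delta\|_2$. □

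**Theorem 5 (Screw motions straighten).** *On $\mathrm{SE}(3)$, fix a Borel branch of $\log$ with rotation angle at most $\pi$, whose rotational part depends only on the rotation. Suppose the translations under $\pi_0$ satisfy $m^4:=\mathbb E|p_0|^4+\mathbb E|p_1|^4<\infty$. Then every reflow sequence satisfies*

$$\frac1K\sum_{k<K}(S_k+V_k)\le C\Big(\frac1K+\frac{m^2}{\sqrt K}\Big),$$

*with $C$ depending only on the norm. On $\mathrm{SE}(3)^n$ the same bound holds for each factor.*

*Proof.* Write poses as $(R,p)$ and body velocities as $(\omega,\nu)$, and put $\Omega=R\omega$ and $\dot p=R\nu$.

*Rotation.* Since $|\omega''|\le\pi$, the lift of $R''(0)^{-1}R''(\tau)$ to the unit quaternions, started at $1$, has length at most $\pi/2$. If it ends at distance less than $\pi/2$, its endpoint is $\exp(\omega^+/2)$. Otherwise $\omega''$ is a constant of norm $\pi$. A conditional mean of vectors in a ball lies on the boundary only where the vectors equal it. This constant therefore lies in the range of the chosen branch, and equals $\omega^+$.

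In both cases Lemma 4 applies to the quaternions acting on $\mathbb R^4$. Then (3) with $L=|\omega|^2$ gives

$$\langle|\omega-\omega'|^2\rangle+\tfrac13\langle|\omega''-\omega^+|^2\rangle\le\pi^2/K.$$

Also $\|R''-R^+\|_{\rm op}\le\int_0^1|\omega''-\omega^+|$. So $R''-R^+$, $\Omega''-\Omega^+$ and $\Omega-\Omega'$ all have mean square $O(1/K)$.

*Translation.* Along a screw motion $\Omega$ is constant and $\ddot p=\Omega\times\dot p$, so $|\dot p|\le\frac\pi2|p_1-p_0|$. By Jensen's inequality, $p$ and $\dot p$ then have $L^4$ norm at most $Cm$ in all four states. For fixed $\Omega$, the equation of motion is the Euler–Lagrange equation of

$$L_\Omega=|\dot p|^2-(\Omega\times p)\cdot\dot p.$$

Since $\Omega'$ is a function of $(\tau,X^k_\tau)$,
$$\langle L_{\Omega'}(s)-L_{\Omega'}(s')\rangle=\langle|\dot p-\dot p'|^2\rangle.$$
With $\Delta=p''-p^+$, Wirtinger's inequality for closed curves gives

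$$\int_0^1\big(L_{\Omega^+}(s'')-L_{\Omega^+}(s^+)\big)=\int_0^1\big(|\dot\Delta|^2-(\Omega^+\times\Delta)\cdot\dot\Delta\big)\ge\tfrac12\int_0^1|\dot\Delta|^2.$$

Apply (3) to $L(s)=L_{\Omega(s)}(s)$ and use Cauchy–Schwarz:

$$\langle|\dot p-\dot p'|^2\rangle+\tfrac12\langle|\dot\Delta|^2\rangle\le\frac{Cm^2}K+\langle|\Omega-\Omega'||p||\dot p|\rangle+\langle|\Omega''-\Omega^+||p''||\dot p''|\rangle\le\frac{Cm^2}{\sqrt K}.$$

To finish, note that $|\nu-\nu'|=|\dot p-\dot p'|$ and $|\nu''-\nu^+|^2\le2|\dot\Delta|^2+4\|R''-R^+\|_{\rm op}|\dot p^+|^2$. On a product the proof is unchanged, with conditioning on the whole state. □

### 3.3 When it does not: spirals

**A model inside the group.** Among the spiral eigenvalues of a given $\mathrm{ad}_u$, choose $\kappa$ with $|\mathrm{Re}\,\kappa|$ largest, and let $Y$ be an eigenvector. Then $[Y,[Y,\bar Y]]=0$, since otherwise $2\kappa+\bar\kappa$ would be a spiral eigenvalue with larger $|\mathrm{Re}|$. So $\mathrm{Re}\,Y$ and $\mathrm{Im}\,Y$ generate a subalgebra $\mathfrak n$ that is Heisenberg or abelian.

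In the Heisenberg case let $N=\mathbb C\times\mathbb R$, with product
$$(p,c)(p',c')=(p+p',\ c+c'+2\,\mathrm{Im}\,\bar pp').$$
In the abelian case let $N=\mathbb C$, and delete the central coordinate $c$ everywhere below. There is an immersive homomorphism $j:N\to G$ under which conjugation by $\exp(\tau u)$ becomes $(p,c)\mapsto(zp,|z|^2c)$, where $z=e^{\kappa\tau}$. Scaling $u$ makes $\kappa$ as small as we wish without changing its argument. "Small $\kappa$" is meant in this sense.

The exponential curve $j(x,c_1)\exp(\tau u)\,j(y,c_2)$ equals $j(p(\tau),c(\tau))\exp(\tau u)$, where

$$p(\tau)=x+zy,\qquad c(\tau)=c_1+|z|^2c_2+2\,\mathrm{Im}(z\bar xy).\tag{4}$$

We call the curves (4) *lines*. Any two points of $N$ are joined by exactly one line. Its planar part is $p_0+w(\tau)(p_1-p_0)$, with $w=(z-1)/(e^\kappa-1)$.

**Proposition 6 (Four kinks that cancel).** *Let $\kappa$ be small and $\tau_a=a/5$ for $a=1,\dots,4$. There are a positive-definite Hermitian form $H$ on $\mathbb C^2$, $H$-unitary maps $\sigma_a\ne\mathrm{id}$, and lines $(p_q,c_q)$ depending smoothly on $q=(x,y)$, with $p_q=x+zy$, such that*

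$$(p_q,c_q)(\tau_a)=(p_{\sigma_aq},c_{\sigma_aq})(\tau_a)\quad\text{for all }q,a,\qquad\sigma_4\sigma_3\sigma_2\sigma_1=\mathrm{id}.$$

The proof is in Appendix A.2. Draw $q$ uniformly from the unit sphere of $H$, and let a particle change from line $q$ to line $\sigma_aq$ at each time $\tau_a$. The broken paths have the same endpoints as the lines, and the same law of position and velocity at each time. For paths that uniquely minimise an action this is impossible.

Reflow averages velocities and cannot be told which permutation to perform. The next statement says that it can nevertheless be made to imitate these kinks. Define reflow in $N$ as in §2, with lines as conditional paths. Put $S^N_k=\mathbb E\min_{\lambda\in\mathbb C}\int_0^1|\dot p/z-\lambda|^2d\tau$, where $p$ is the planar part of the $k$-th flow.

**Proposition 7 (Any number of bent rounds).** *For small $\kappa$ there are $c_0>0$ and a bounded subset of $N$ with the following property. For every $K$, some coupling with absolutely continuous marginals in that subset has $S^N_k\ge c_0$ for all $k<K$, along every reflow sequence.*

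Appendix A.3 breaks the kinks into pairwise meetings in a finite network. Appendix A.4 thickens the network into streams that the exact flow is forced to exchange.

*Proof of Theorem 2.* Let $T$ be a small disc through the identity, complementary to $\mathfrak n$. Use the time-dependent chart $g=b\,j(n)\exp(\tau u)$, with $b\in T$ and $n\in N$. The dilations $(p,c)\mapsto(\lambda p,\lambda^2c)$ preserve lines. So after choosing $u$ small we may shrink the set of Proposition 7, at the cost of a fixed factor in $c_0$, until everything lies in $U$ and in this chart.

Split $T$ into sets $T_K$, $K\ge0$, of positive measure. Give $b$ an absolutely continuous law with $\mathbb P(T_K)=\eta_{K-1}-\eta_K$, where $\eta_{-1}=1$. Given $b\in T_K$, draw $(n_0,n_1)$ from the coupling of Proposition 7 for that $K$. Let $\pi_0$ be the law of $(b\,j(n_0),\,b\,j(n_1)\exp u)$.

Body velocity is affine in $(\dot b,\dot n)$, so the marginal field is the conditional mean of these chart velocities. Each conditional path keeps $b$ fixed and follows a line in $N$. Hence each flow keeps $b$ fixed, and by induction this holds in every round. Since $b$ is a function of time and position, conditioning on it gives a reflow sequence in $N$ for almost every $b$.

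When $\dot b=0$, the body velocity is $u$ plus an element of $\mathfrak n$ with planar part $\dot p/z$. Therefore $S_k\ge c\sum_{K>k}\mathbb P(T_K)=c\,\eta_k$. □

## 4 Related Work

**Straightening along geodesics.** The $1/K$ rate and the telescoping behind (3) are due to Liu et al. (2023). Yue et al. (2025) prove that rectification reduces transport cost on $\mathrm{SO}(3)$, and Jia et al. (2026) prove the $1/K$ rate on the positive orthant of a sphere. Hertrich et al. (2025), Chambolle & Hertrich (2026) and Pham et al. (2026) study fixed points, limit points and the second iterate in Euclidean space. In these results the conditional path is a minimising geodesic, so an energy decreases and the behaviour of Theorem 2 cannot occur.

**Whether exponential curves minimise anything.** Žefran et al. (1999) exclude Riemannian metrics on $\mathrm{SE}(3)$. Muzsnay & Thompson (2005) and Bucataru et al. (2015) study Lagrangians and invariant Finsler metrics on general groups. Anonymous (2027) measures the distance from optimality, and prompted our question. The Jacobi operator of exponential curves is $-\frac14\mathrm{ad}_u^2$, so our criterion says that this operator has real spectrum. By the Helmholtz conditions (Douglas, 1941), a Lagrangian with positive-definite velocity Hessian also requires it to be diagonalisable. Reflow tolerates Jordan blocks, which occur on $\mathrm{SE}(3)$, but not non-real eigenvalues.

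**Borrowed tools.** The Lagrangian $L_\Omega$ is that of a charge in a magnetic field, and the frame $e^{\tau A/2}$ in Appendix A.1 is Larmor's. Describing a product of reflections by a triangular matrix is classical (Coxeter, 1951). We approximate measure-preserving maps by permutations as in Lax (1971), and use almost invariant finite sets as in Følner (1955). The exchange step uses the standard fact that one-dimensional flows preserve cumulative mass.

## 5 Examples

We report no experiments. The criterion is evaluated directly from the Lie algebra.

**Rigid poses.** On $\mathfrak{se}(n)$ the operator $\mathrm{ad}_u$ is block triangular with skew diagonal blocks, so Theorem 1 applies. Theorem 5 covers a Haar source for rotations with a Gaussian source for translations, for any data with finite fourth moments. Its constant per frame does not depend on the number of frames.

**Poses with scale.** A generator with dilation rate $s\ne0$ and rotation rate $\theta\ne0$ acts on translations with eigenvalues $s\pm i\theta$. Theorem 2 therefore applies to $\mathrm{Sim}(n)$ for $n\ge2$. It applies equally to every group whose algebra contains $\mathfrak{sim}(2)$, such as $\mathrm{SL}(3,\mathbb R)$ and $\mathrm{SO}(3,1)$.

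On $\mathrm{Sim}(3)$ one can instead interpolate log-scale, rotation and translation separately. That path is a product geodesic, and (3) gives it the rate $1/K$ for its own straightness defect. The choice between two closed-form paths thus decides whether reflow has a guarantee.

## 6 Conclusion

Near the identity, exact reflow along group interpolation either straightens polynomially or has no rate, and a spiral eigenvalue separates the two cases.

Several questions remain open. We do not know the best exponents, including whether $1/2$ is sharp on $\mathrm{SE}(3)$. Theorem 2 bounds $S_k$ rather than $V_k$, and does not produce one coupling whose defect stays bounded below forever. It also leaves open the behaviour from an independent coupling. Training and discretisation errors are not treated.

## Appendix A: Derivations and proofs

### A.1 Theorem 1, in full

By shrinking $U$, all four states lie in a compact set on which $g$ is as close to the identity, and $\xi$ as small, as we need. Quotients of $G$ below are local quotients.

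Call a bounded function $f$ of the state *settled* if
$$\big\langle|f(s)-f(s')|+|f(s'')-f(s^+)|\big\rangle\le CK^{-a}$$
for some $C,a>0$ independent of $K$ and of the reflow sequence. By Jensen's inequality, a Hölder function of $\tau$ and finitely many settled functions is settled. If $\xi$ is settled modulo an ideal, then so is the position in the quotient. Indeed $s$ and $s'$ share their position, and Gronwall's inequality compares $Z^k$ with $X^{k+1}$.

It suffices to show that $\xi$ is settled. We prove this modulo the radical, and then descend along the derived series of the radical. Quotients of $\mathfrak g$ have no spiral eigenvalue.

**Lemma 8.** *A simple real Lie algebra without a spiral eigenvalue is compact or is $\mathfrak{sl}(2,\mathbb R)$.*

*Proof.* In a complex simple algebra, a suitable complex multiple of a non-zero semisimple element has a spiral eigenvalue. So the complexification of our algebra is simple.

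Take a maximally non-compact Cartan subalgebra $\mathfrak t\oplus\mathfrak a$. Roots are imaginary on $\mathfrak t$ and real on $\mathfrak a$ (Knapp, 2002, Chapter VI). A root that is non-zero on both takes a spiral value, so each root vanishes on one of them. The two classes of roots are orthogonal. By irreducibility either $\mathfrak a=0$ and the algebra is compact, or $\mathfrak t=0$ and it is split.

Suppose it is split of rank at least two. Take adjacent simple roots $\alpha,\beta$ and $H\in\mathfrak a$ with $\alpha(H)=0\ne\beta(H)$. Then $H$ commutes with the $\mathfrak{sl}_2$ of $\alpha$, in whose complexification $E_\alpha-E_{-\alpha}$ is conjugate to $iH_\alpha$. So $H+E_\alpha-E_{-\alpha}$ has the spiral eigenvalue $\beta(H)+i\beta(H_\alpha)$, a contradiction. □

**Compact factors.** The adjoint representation is orthogonal and is faithful on the algebra. Lemma 4 and (3) with $L=|\mathrm{ad}_\xi|^2$ show that this component of $\xi$ is settled.

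**Factors $\mathfrak{sl}(2,\mathbb R)$.** Write $g=\phi\,(I+y)$ with $y$ traceless, so that $\phi^2=\rho(y):=1/(1+\det y)$. Along an exponential curve $\ddot g=-(\det\xi)g$. Hence the Wronskian $M=\rho(y)\dot y$ of $\phi$ and $\phi y$ is constant, and $y$ moves monotonically along a segment.

First apply (3) to $L=|\dot y|$. Its first term is non-negative. So the excess $D$ of the length of $y''$ over its chord has $\langle D\rangle\le C/K$. Let $n$ be the direction of the chord, or any unit vector if the chord is trivial. The component of velocity normal to $n$ satisfies $|\dot y_\perp|^2\le2|\dot y|(|\dot y|-\dot y\cdot n)$, and therefore $\int|\dot y''_\perp|\le C\sqrt D$.

Project $y''$ onto the straight line through its endpoints in direction $n$. Along that line $\int\rho(y)\,dy$ depends only on the endpoints, so for the projected curve it equals $M^+$. Consequently $|\int_0^1M''d\tau-M^+|\le C\sqrt D$.

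Now apply (3) to $L=|M|^2$. Since $M$ is linear in $\xi$,

$$\langle|M-M'|^2\rangle+\langle|M''-M^+|^2\rangle\le C/K-2\langle M^+\cdot(M''-M^+)\rangle\le CK^{-1/2}.$$

Thus $M$ is settled. So is $y$, by Gronwall's inequality for $\dot y=M/\rho(y)$. So is this component of $\xi$, which is a smooth function of $(y,M)$.

**An abelian layer.** After passing to a quotient, let $\mathfrak v$ be an abelian ideal, and let bars denote reduction modulo $\mathfrak v$. We assume that $\bar\xi$ is settled and show that $\xi$ is.

The function $\theta=(\bar g\exp(-\tau\bar\xi),\bar\xi)$ is settled and is constant along exponential curves. Fix a linear section $\iota$ of the quotient map and a linear projection $P$ onto $\mathfrak v$. For a parameter value $\theta=(b,\bar u)$ put

$$\gamma_\theta(\tau)=\exp(\iota\log b)\exp(\tau\iota\bar u),\qquad A=\mathrm{ad}_{\iota\bar u}|_{\mathfrak v},\qquad q_\theta(\tau,g)=e^{\tau A/2}P\log\big(\gamma_\theta(\tau)^{-1}g\big).$$

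Let $r_\theta(\tau,g,\xi)$ be the time derivative of $q_\theta$ along a curve with body velocity $\xi$. It is affine in $\xi$. Write $q$ and $r$ for these functions evaluated at the state's own parameter.

An exponential curve with parameter $\theta$ has the form $\gamma_\theta\exp p(\tau)$ with $p\in\mathfrak v$. Its body velocity $\iota\bar u+Ap+\dot p$ is constant. Hence

$$\ddot q=Bq,\quad B=A^2/4,\qquad\xi=\iota\bar\xi+e^{-\tau A/2}(r+Aq/2).\tag{5}$$

It remains to show that $q$ and $r$ are settled.

By hypothesis $B$ has real eigenvalues $\beta_1\le\dots\le\beta_d$. They are Hölder in $\theta$, being the ordered roots of a monic polynomial with smooth coefficients. We may assume $|\beta_j|\le1$. Put $\Pi_j=\prod_{i>j}(B-\beta_i)$, so that $\Pi_d=I$ and, by Cayley–Hamilton, $\Pi_0=0$. We show by induction on $j$ that $\Pi_jq$ and $\Pi_jr$ are settled.

Given a state, let $f$ solve $\ddot f=Bf$ with $f(\tau)=\Pi_{j-1}q$ and $\dot f(\tau)=\Pi_{j-1}r$. Then $\Theta=(\theta,f(0),\dot f(0))$ is settled by induction, and is constant along exponential curves by (5). For each value of $\Theta$ define

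$$L_\Theta=|\Pi_jr_\theta|^2+\beta_j|\Pi_jq_\theta|^2+2f(\tau)\cdot\Pi_jq_\theta.$$

This is bounded, and is Hölder in $\Theta$ uniformly in the state. Since $\Theta'$ is a function of $(\tau,X^k_\tau)$,

$$\langle L_{\Theta'}(s)-L_{\Theta'}(s')\rangle=\big\langle|\Pi_j'(r_{\theta'}(s)-r_{\theta'}(s'))|^2\big\rangle.\tag{6}$$

Along $X^{k+1}$ the function $Q=\Pi_jq$ satisfies $\ddot Q=\beta_jQ+f$, which is the Euler–Lagrange equation of $L_{\Theta^+}$. The difference $\Delta=\Pi_j^+(q_{\theta^+}(s'')-q_{\theta^+}(s^+))$ vanishes at both ends, so

$$\int_0^1\big(L_{\Theta^+}(s'')-L_{\Theta^+}(s^+)\big)=\int_0^1\big(|\dot\Delta|^2+\beta_j^+|\Delta|^2\big)\ge\tfrac12\int_0^1\big(|\dot\Delta|^2+|\Delta|^2\big).\tag{7}$$

Apply (3) to $L(s)=L_{\Theta(s)}(s)$. Because $\Theta$ is settled, replacing $\Theta$ by $\Theta'$ at $s$, and $\Theta''$ by $\Theta^+$ at $s''$, costs $O(K^{-a})$. So (6) and the average of (7) are $O(K^{-a})$. The same replacements then show that $\Pi_jq$ and $\Pi_jr$ are settled. This completes the induction and the proof. □

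### A.2 Proposition 6, in full

Put $z_a=z(\tau_a)$ and $\rho_a=|z_a|^2$. Then $z_a=\rho_a^\beta$, where $\beta=\kappa/(2\,\mathrm{Re}\,\kappa)$ is not real.

**The form and the lines.** Let $\chi$ be the ratio of the third divided differences of $\rho^{\beta+1}$ and $\rho^\beta$ at $\rho_1,\dots,\rho_4$. As $\kappa\to0$ it tends to $(\beta+1)/(\beta-2)$, so it is not real for small $\kappa$. By its definition, $(\rho-\chi)\rho^\beta$ agrees at the four points with a polynomial $r$ of degree at most two. Thus $R(\rho)=r(\rho)/(\rho-\chi)$ satisfies $R(\rho_a)=z_a$.

The real polynomial $|r(\rho)|^2-\rho|\rho-\chi|^2$ has degree at most four, vanishes at each $\rho_a$, and is positive for $\rho<0$. Its roots are therefore simple, and it is negative at some real $\rho_*$. Hence

$$H(q)=|x|^2+2\,\mathrm{Re}\big(R(\rho_*)\bar xy\big)+\rho_*|y|^2$$

is positive definite.

Choose $b\in\mathbb C$ with $\mathrm{Im}\,b=1$ and $b(\rho_*-\chi)$ real. Define the real numbers
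$$\lambda_a=\frac{b(\rho_*-\chi)}{\rho_a-\rho_*},\qquad g_a=\mathrm{Re}\,b+\lambda_a.$$
Then $g_a+i=b(\rho_a-\chi)/(\rho_a-\rho_*)$, and the Hermitian form $g_a|x+z_ay|^2-2\,\mathrm{Im}(z_a\bar xy)-\lambda_aH(q)$ equals

$$(\mathrm{Re}\,b)|x|^2+2\,\mathrm{Re}\Big(b\,\frac{r(\rho_a)-r(\rho_*)}{\rho_a-\rho_*}\,\bar xy\Big)+\big(\rho_a\mathrm{Re}\,b+b(\rho_*-\chi)\big)|y|^2.$$

This is affine in $\rho_a$, say $Q_1(q)+\rho_aQ_2(q)$. Take $c_1=Q_1(q)$ and $c_2=Q_2(q)$ in (4). Then

$$c_q(\tau_a)=g_a|p_q(\tau_a)|^2-\lambda_aH(q).$$

So an $H$-unitary map that preserves $p_q(\tau_a)$ also preserves $c_q(\tau_a)$.

**The reflections.** Let $(\cdot,\cdot)$ be the inner product of $H$, linear in its first argument. Let $e_a$ be a unit multiple of the vector with $x=-z_a$, $y=1$. For real $t_a$ put $d_a=\frac12+it_a$ and
$$\sigma_aq=q-(q,e_a)\,e_a/d_a.$$
This map is unitary, is not the identity, and preserves $p_q(\tau_a)$. Applying the four in turn gives $q+\sum_a\mu_ae_a$, where

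$$(T\mu)_a:=d_a\mu_a+\sum_{a'<a}(e_{a'},e_a)\mu_{a'}=-(q,e_a).$$

Let $\mathcal K=\{\mu\in\mathbb C^4:\sum\mu_ae_a=0\}$. The right-hand side lies in $\mathcal K^\perp$, so it suffices to arrange $T\mathcal K=\mathcal K^\perp$.

On $\mathcal K$ we have $\mathrm{Re}\,\mu^*T\mu=\frac12H(\sum\mu_ae_a)=0$. The imaginary part is $\sum t_a|\mu_a|^2$ plus a Hermitian form independent of the $t_a$. Third divided differences annihilate quadratics, so $\mathcal K$ consists of the vectors $\mu_a=C_a(x+z_ay)$, for fixed $C_a\ne0$.

The four forms $|x+z_ay|^2$ are a basis of the Hermitian forms on $\mathbb C^2$. Indeed, the rows $(1,z_a,\bar z_a,|z_a|^2)$ are consecutive powers of the nodes $1,z_1,\bar z_1,|z_1|^2$, which are distinct because $\kappa$ is spiral and small.

We can therefore choose the $t_a$ so that $\mu^*T\mu=0$ on $\mathcal K$. Polarisation gives $T\mathcal K\subset\mathcal K^\perp$. Equality holds because $T$ is invertible and both spaces have dimension two. □

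### A.3 A network of pairwise meetings

Fix $K\ge1$. Constants $C_K$ depend only on $K$ and $\kappa$, and $h>0$ is small in terms of them.

A *planar line* is a function $D=x+zy$, normed by the $H$-norm of $(x,y)$. It vanishes at $\tau\in(0,1)$ exactly when $D(1)=-\mu(\tau)D(0)$, where

$$\mu=\frac{1-w}{w}=e^{\kappa/2}\frac{\sinh(\kappa(1-\tau)/2)}{\sinh(\kappa\tau/2)},\qquad\log\mu=\frac\kappa2+\log\frac{1-\tau}\tau+\frac{\kappa^2(1-2\tau)}{24}+O(|\kappa|^4).$$

The error is uniform in $C^1$. Since $\mathrm{Im}\,\kappa^2\ne0$, for small $\kappa$ the argument of $\mu$ is strictly monotone and varies by less than $\pi$. Hence

$$\mu(\tau)/\mu(\tau')\in\mathbb R\quad\Longrightarrow\quad\tau=\tau'.\tag{8}$$

**Types and edges.** Cut the unit sphere of $H$ into finitely many cells of equal measure and diameter at most $h$, and pick $q_i$ in cell $i$. Each $\sigma_a$ preserves measure, so Hall's theorem gives permutations $\psi_a$ of the cells with $|q_{\psi_ai}-\sigma_aq_i|\le2h$.

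A *type* is a pair $\alpha=(i,r)$ with *height* $1\le r\le100K$. Put $q_\alpha=q_i$, $\psi_a(i,r)=(\psi_ai,r+1)$ and $\psi=\psi_4\psi_3\psi_2\psi_1$, wherever these are defined. Proposition 6 gives $|q_{\psi\alpha}-q_\alpha|\le8h$.

An *edge of round $k$* is a triple $e=(k,a,\alpha)$ with $0\le k<K$ and $\psi^k\psi_a\alpha$ defined. Give the edges distinct times $\tau_e$ with $|\tau_e-\tau_a|\le h$. For fixed $(k,a)$, let these times decrease as the height of $\alpha$ increases.

**Lines.** Choose planar lines $\gamma^0_\alpha$ within $h$ of $p_{q_\alpha}$, and complex numbers $x_e$ with $|x_e|<h$. The numbers $\gamma^0_\alpha(0)$, $\gamma^0_\alpha(1)$ and $x_e$ are our *parameters*.

We proceed by induction on $k$. For $e=(k,a,\alpha)$, define the planar line $g_e$ by $g_e(0)=x_e$ and

$$D_e(\tau_e)=0,\qquad D_e:=\gamma^k_{\psi_a\alpha}+g_e-\gamma^k_\alpha.$$

When $\psi^{k+1}\alpha$ is defined, define $\gamma^{k+1}_\alpha$ by
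$$\gamma_\alpha^{k+1}(0)=\gamma^0_\alpha(0),\qquad\gamma^{k+1}_\alpha(1)=\gamma^k_{\psi\alpha}(1)+\sum g_e(1),$$
where the sum is over the four edges of round $k$ that lead from $\alpha$ to $\psi\alpha$. Induction gives $|g_e|+|\gamma^k_\alpha-p_{q_\alpha}|\le C_Kh$.

**Particles and chords.** A *particle* is a pair $P=(\alpha,\mathbf n)$, with $\mathbf n$ an integer vector indexed by the edges. Put

$$g_{\mathbf n}=\sum_en_eg_e,\qquad\Gamma^k(P)=\gamma^k_\alpha+g_{\mathbf n},\qquad\Psi^k_aP=(\psi_a\alpha,\ \mathbf n+\mathbf 1_{(k,a,\alpha)}).$$

By construction $\Gamma^k(P)$ meets $\Gamma^k(\Psi^k_aP)$ at time $\tau_{(k,a,\alpha)}$. Moreover,

$$\Gamma^{k+1}(P)(0)=\Gamma^0(P)(0),\qquad\Gamma^{k+1}(P)(1)=\Gamma^k(\Psi^k_4\Psi^k_3\Psi^k_2\Psi^k_1P)(1).\tag{9}$$

Let $A(P)$ and $B(P)$ be the initial and final points of $\Gamma^0(P)$. A *chord of type $(\alpha,\alpha')$* is the planar line from $A(P)$ to $B(P')$, for any particles $P,P'$ of types $\alpha,\alpha'$. By (9), $\Gamma^k(P)$ is a chord of type $(\alpha,\psi^k\alpha)$.

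**Lemma 9 (No accidental meetings).** *For almost every choice of parameters, $A$ and $B$ are injective and the following holds. If two distinct chords meet at $\tau\in(0,1)$, then $\tau=\tau_e$ for an edge $e=(k,a,\alpha)$. In a suitable order the chords have types $(\alpha,\psi^k\alpha)$ and $(\psi_a\alpha,\psi^k\psi_a\alpha)$, and the second minus the first is $D_e$.*

*Proof.* Call a planar line $D$ *integral* if $D(0)$ is an integer combination of the $\gamma^0_\alpha(0)$ and $g_e(0)$, and $D(1)$ is an integer combination of the $\gamma^0_\alpha(1)$ and $g_e(1)$. Chords are integral. So is $\gamma^k_\alpha$, which involves only edges of rounds before $k$.

Regard these numbers as linear forms in the parameters. Then $g_e(1)$ equals $-\mu(\tau_e)x_e$ plus a form in the $\gamma^0$ and the $x$ of earlier rounds. Each of the two generating families is therefore linearly independent. This gives injectivity of $A$ and $B$ almost everywhere.

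There are countably many integral lines. A non-zero form vanishes only on a null set, and the ratio of two non-proportional forms lies on the arc $-\mu((0,1))$ only on a null set. Outside these sets, an integral line that vanishes at $\tau\in(0,1)$ does so identically in the parameters.

Let $D\ne0$ be such a line. It involves some edge, since otherwise $D(0)$ and $D(1)$ depend on disjoint parameters. Let $e$ be an edge of the latest round involved, with coefficient $n$ in $D(0)$ and $n'$ in $D(1)$. The coefficient of $x_e$ gives $n\mu(\tau)=n'\mu(\tau_e)$. By (8), $\tau=\tau_e$ and $n=n'\ne0$.

The line $D-nD_e$ is integral, vanishes at $\tau_e$, and does not involve $e$. If it were non-zero, the same argument would produce a second edge with time $\tau_e$. So $D=nD_e$. When $D$ is a difference of chords, comparing the coefficients of the $\gamma^0$ gives $n=\pm1$ and the stated types. □

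Fix such parameters. The heights in the type $(\alpha,\psi^k\alpha)$ determine $k$, so the lemma has two consequences.

**(M1)** At interior times, $\Gamma^k(P)$ meets only the chords $\Gamma^k((\Psi^k_a)^{\pm1}P)$, one at a time. Near $\tau_a$ it meets that of $\Psi^k_aP$ before that of $(\Psi^k_a)^{-1}P$.

**(M2)** A curve that follows chords, and changes chord only at meetings, makes at most $400K$ interior changes. Indeed $k$ is preserved, and near $\tau_a$ the initial type stays in one $\psi_a$-chain, which has fewer than $100K$ edges of round $k$.

**A finite piece.** Join $P$ to every $\Psi^k_aP$, obtaining a graph of degree at most $8K$. Given a finite set $F$ of particles, call $P$ *$k$-deep* if every particle within distance $4k$ of it lies in $F$ and has height at most $96K$.

Draw $\alpha$ uniformly, and draw $\mathbf n$ uniformly from a box of side $L$. Lay a randomly translated grid of cubes of side $\sqrt h$ on the space of planar lines. Consider the event that some particle $(\alpha',\mathbf n')$ within distance $4K$ has height above $96K$, or lies outside the box, or has $g_{\mathbf n'}$ in a different cube from $g_{\mathbf n}$. Its probability is at most $0.08+C_K(1/L+\sqrt h)$, which is below $\frac14$ for small $h$ and large $L$.

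So for some grid and some cube, the set
$$F=\{(\alpha,\mathbf n):\mathbf n\text{ is in the box and }g_{\mathbf n}\text{ is in the cube}\}$$
is non-empty and at least three quarters of it is $K$-deep. Translating $\mathbf n$, we may assume $|g_{\mathbf n}|\le2\sqrt h$ on $F$. All types occur equally often in $F$.

From now on we use only the finitely many chords from $A(F)$ to $B(F)$. Lift a chord of type $(\alpha,\alpha')$ to the line in $N$ whose central coordinate runs from $c_{q_\alpha}(0)$ to $c_{q_{\alpha'}}(1)$. Chords that meet at time $0$ or $1$ have lifts that meet. If chords meet at $\tau_e$, their lifts are within $C_K\sqrt h$ of the lines of $q_\alpha$ and $\sigma_aq_\alpha$ in Proposition 6. The lifts are therefore within $C_K\sqrt h$ of each other at that time.

### A.4 Proposition 7, in full

Distinct chords meet at most once, and with non-zero relative velocity. Rotations of $\mathbb C$ preserve lines, so we may assume that all these relative velocities have non-zero real part.

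**The coupling.** After $h$ and $F$ we choose a small $\delta\le\sqrt h$, and then a small $\varepsilon$. Constants in $O(\varepsilon)$ may depend on all earlier choices, but not on the choice of flows.

Draw $P=(\alpha,\mathbf n)$ uniformly from $F$, and draw $(m,t,\theta)$ uniformly from $[0,1]\times[-\delta,\delta]\times[-1,1]$. With $\zeta=\varepsilon m+it$, let $\pi_0$ join

$$\big(A(P)+\zeta,\ c_{q_\alpha}(0)+\theta\big)\quad\text{to}\quad\big(B(P)+\zeta,\ c_{q_\alpha}(1)+\theta\big).$$

Each marginal is uniform on a union of disjoint thin *plates*, inside a bounded set independent of $K$. A pair drawn from any $\pi_k$ determines a chord, together with initial and final *offsets* $(\zeta_0,\theta_0)$ and $(\zeta_1,\theta_1)$ from its lift. Define the *cores* $\mathcal C_k$ by $\max(|t|/\delta,|\theta|)\le1-k/(2K)$.

We prove two statements by induction on $k\le K$. Both are clear for $k=0$.

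**(a$_k$)** Almost surely under $\pi_k$, $|\zeta_1-\zeta_0|=O(\varepsilon)$ and $|\theta_1-\theta_0|\le C_K\sqrt h$.

**(b$_k$)** If $P$ is $k$-deep, almost every pair starting in the core $\mathcal C_k$ of its plate has chord $\Gamma^k(P)$, and
$$\zeta_1=\zeta_0+i\varepsilon f(m),\qquad\theta_1=\theta_0+\varphi(m,t).$$
Here $\varphi$ is Borel, $f$ is smooth, and $f\to0$ in $C^\infty[0,1]$ as $\varepsilon\to0$. Both depend only on $P$, $k$ and $\varepsilon$.

The conditional paths described in (b$_k$) form the *stream* of $P$, labelled by $(m,t,\theta)$.

**Step 1: offsets drift little.** Assume (a$_k$). A conditional path has planar offset $\zeta_0+w(\tau)(\zeta_1-\zeta_0)$, whose derivative is $O(\varepsilon)$. By (4), the derivative of its central offset is at most $C(|\theta_1-\theta_0|+\delta)\le C_K\sqrt h$.

The law of $X^k_\tau$ is thus carried by closed slabs about the chords, given by $|\mathrm{Re}\,\zeta|\le O(\varepsilon)$ and $|\mathrm{Im}\,\zeta|\le2\delta$. By continuity, almost every trajectory of $Z^k$ stays in their union at all times.

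For small $\delta$, two chords come within $5\delta$ only near a meeting, where the real part of their relative velocity is bounded away from zero. So their slabs intersect only in a *window* of length $O(\varepsilon)$ about that meeting time.

Between windows a trajectory stays in one slab. Its velocity is a conditional mean, so its offset obeys the same derivative bounds. Within a window it moves by $O(\varepsilon)$, and it can pass only to a chord that meets its own. An interior change of chord shifts the central offset by at most $C_K\sqrt h$, and (M2) bounds the number of such changes.

Over the whole interval, the offsets of a trajectory therefore drift by $O(\varepsilon)$ in $\zeta$ and by at most $C_K\sqrt h$ in $\theta$. This proves (a$_{k+1}$). We take $h$ and $\varepsilon$ so small that, in all $K$ rounds, these drifts and shifts are below a tenth of the gap between consecutive cores.

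**Step 2: only streams are encountered.** Assume also (b$_k$), and let $P_0$ be $(k+1)$-deep. Then $P_0$ and $P_a=\Psi^k_aP_{a-1}$, $a=1,\dots,4$, are $k$-deep. Follow a trajectory that starts in the core $\mathcal C_{k+1}$ of the plate of $P_0$.

By Step 1, every conditional path passing near it has both end offsets well inside $\mathcal C_k$. If such a path starts in the plate of some $P_a$, it belongs to the stream of $P_a$. The same holds if it ends in the final plate of $\Gamma^k(P_a)$, because the shear in (b$_k$) preserves volume and already accounts for all the final mass there.

So while the trajectory follows $\Gamma^k(P_a)$, only that stream is present near it, except in the windows of the interior meetings of this chord. The real part of the stream's offset is $\varepsilon(m-f(m)\,\mathrm{Im}\,w)$, which increases with $m$. The labels $(m,t)$ are therefore smooth functions of time and planar position, and they stay constant along the trajectory.

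**Step 3: two streams exchange their particles.** Consider a window about $\tau_e$ in which only two streams are present near the trajectory. Write $\tau=\tau_e+\varepsilon s$, and magnify the plane by $1/\varepsilon$ about the meeting point.

The point of stream $j\in\{1,2\}$ with labels $(m,t)$ is then at $Y_j(s,m)+it/\varepsilon$. As $\varepsilon\to0$,
$$Y_j(s,m)\to W_js+m\quad\text{in }C^\infty\text{ on compact sets},$$
where $W_j$ is the velocity of its chord at $\tau_e$. Number the streams so that $\mathrm{Re}\,W_1>\mathrm{Re}\,W_2$.

Let $m_j(s,x)$ be the inverse of $m\mapsto\mathrm{Re}\,Y_j(s,m)$, extended by $0$ to the left and by $1$ to the right. Near the trajectory the density of stream $j$ is proportional to $\partial_xm_j$, with the same constant for both streams. So the planar marginal velocity $v$ depends only on $(s,x)$, and the Lipschitz function $M=m_1+m_2$ satisfies

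$$\partial_sM+(\mathrm{Re}\,v)\,\partial_xM=0$$

almost everywhere on the streams. The law of $Z^k_\tau$ is absolutely continuous there. Hence the chain rule applies at almost every time on almost every trajectory, and $M$ is constant along it.

Stream 1 enters the window on the left and leaves on the right. A trajectory that enters on stream 1 with label $m$ has $M=m$, so it leaves on stream 2 with the same label $m$.

It remains to follow $t$. Let $T(m_1,m_2)$ be the time at which $\mathrm{Re}\,Y_1(s,m_1)=\mathrm{Re}\,Y_2(s,m_2)$. By the implicit function theorem,
$$T\to\frac{m_2-m_1}{\mathrm{Re}(W_1-W_2)}\quad\text{in }C^\infty([0,1]^2).$$
The trajectory lies in both streams exactly while $(m_1,m_2)=((1-\lambda)m,\lambda m)$, for $0\le\lambda\le1$. During that time $v$ is the mean of the $\partial_sY_j$ with weights $1/\partial_m\mathrm{Re}\,Y_j$. The label $t$ therefore changes by $\varepsilon$ times

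$$\mathrm{Im}\Big(Y_1(T(m,0),m)+\int_{T(m,0)}^{T(0,m)}v\,ds-Y_2(T(0,m),m)\Big).$$

Written as an integral over $\lambda$, this is smooth in $m\in[0,1]$ and converges in $C^\infty$ as $\varepsilon\to0$. With $T_0=m/\mathrm{Re}(W_1-W_2)$, its limit is
$$\mathrm{Im}\big(-T_0W_1+T_0(W_1+W_2)-T_0W_2\big)=0.$$
A trajectory that enters on stream 2 is treated by the reflection $x\mapsto-x$, $m\mapsto1-m$.

**Step 4: the next coupling.** By (M1), the first interior meeting of $\Gamma^k(P_0)$ is with $\Gamma^k(P_1)$, and by Step 3 the trajectory changes stream there. For $\Gamma^k(P_1)$ this is the last meeting near $\tau_1$, and its next meeting is with $\Gamma^k(P_2)$. Continuing, the trajectory visits the streams of $P_0,\dots,P_4$ in order. By (9) it ends in the final plate of $\Gamma^{k+1}(P_0)$.

Its label $m$ is unchanged. The four shifts of $t$, together with the shear of the last stream, sum to $\varepsilon$ times a function of $m$ that tends to zero in $C^\infty$.

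Near the trajectory, the densities and velocities of the streams do not depend on the central coordinate, so the marginal field does not either. The central increment is thus a function of the planar path, which is determined by $(m,t)$. This proves (b$_{k+1}$).

**Step 5: the defect.** Let $P=(\alpha,\mathbf n)$ be $K$-deep, and start a trajectory in the core $\mathcal C_K$ of its plate. In every round $k<K$, the quantity $\dot p/z$ is within $C_K\sqrt h$ of

- $\kappa\,y(q_\alpha)$ on $[0,\tau_1-2h]$, and
- $\kappa\,y(\sigma_1q_\alpha)$ on $[\tau_1+2h,\tau_2-2h]$,

where $y(q)$ is the second coordinate of $q$.

The linear form $q\mapsto\kappa\,y(\sigma_1q-q)$ is non-zero. So its modulus exceeds some $c_1>0$, independent of $K$, on seven eighths of the sphere. For small $h$, at least half of the particles of $F$ are therefore $K$-deep and have a jump of at least $c_1/2$ between these two intervals. The core $\mathcal C_K$ holds at least a quarter of each plate. Hence $S^N_k\ge c_0$ for all $k<K$, with $c_0>0$ independent of $K$ and of the choice of flows. □
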